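# Minimax limits for the concentration in circular regression with a rough modal direction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Estimation of a covariate-dependent concentration is studied for a circular response with a generalized Batschelet conditional density, known peakedness parameters and an unknown modal direction. The concentration is $\beta$-Hölder, and both it and the design density are bounded away from zero and infinity. In the von Mises submodel, a modal direction with modulus of continuity of order $(\log 1/t)^{-\gamma}$ leads to the minimax mean integrated squared error $n^{-2/(2+1/\beta+1/\gamma)+o(1)}$. If the modal direction is only known to lie in a given arc of half-length $a\in(0,\pi)$, this error is $n^{-(2\log\cot(a/4)+o(1))/\log\log n}$. No symmetric member of the family admits a polynomial rate on such an arc. Every asymmetric member, in contrast, attains the rate $n^{-2\beta/(2\beta+1)}$ of a known modal direction. It does so under any fixed modulus of continuity, and also for arbitrary measurable modal directions in a given arc shorter than a semicircle. When the peakedness parameters differ and have a nonnegative sum, uniform consistency fails on sufficiently long arcs.

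**KEYWORDS** directional statistics, incidental parameters, minimax lower bound, two-piece distribution

## 1 | INTRODUCTION

In regression for a circular response, the spread of the observations can be of as much interest as their preferred direction. The preferred direction is then a nuisance. If it changes quickly with the predictor, its fluctuations can be mistaken for a loss of concentration.

Ameijeiras-Alonso and Gijbels (2026), motivated by the orientation of migrating birds, proposed a model in which the modal direction $m$ and the concentration $c$ are both unknown functions. The conditional density has two pieces, with known peakedness parameters $p_L$ and $p_R$ on either side of the mode. Their local linear fit has an asymptotic mean integrated squared error of order $n^{-4/5}$ when both functions, after a link transformation, have three continuous derivatives.

For a twice differentiable concentration this order cannot be improved, even if $m$ is known. The objective here is to find how far the assumption on $m$ can be weakened, and what is lost beyond that point. The answer depends on whether $p_L=p_R$. Table 1 summarizes it for the generalized Batschelet density, which is the working model of that paper.

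**TABLE 1** Minimax mean integrated squared error for a $\beta$-Hölder concentration, under Conditions (C1)–(C3) of Section 4.

| Conditional density | $m$ has modulus of order $(\log 1/t)^{-\gamma}$ | $m$ is measurable with values in $[-a,a]$, $0<a<\pi$ |
|---|---|---|
| von Mises | $n^{-2/(2+1/\beta+1/\gamma)+o(1)}$ | $n^{-(2\log\cot(a/4)+o(1))/\log\log n}$ |
| $p_L=p_R\ne0$ | not determined | $n^{-o(1)}$ |
| $p_L\ne p_R$ | of order $n^{-2\beta/(2\beta+1)}$ | of order $n^{-2\beta/(2\beta+1)}$ if $a<\pi/2$; bounded away from $0$ if $a$ is near $\pi$ and $p_L+p_R\ge0$ |

For von Mises data, the critical regularity of $m$ is thus logarithmic. For $\beta=2$, the exponent $4/5$ becomes $4\gamma/(5\gamma+2)$. For asymmetric data, the concentration can be estimated at the optimal rate over classes on which $m$ has no regularity at all. The reason is that the curvature of an asymmetric density jumps at both the mode and the antimode, and the ratio of the two jumps determines the concentration.

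Section 2 describes the model and earlier work. Section 3 introduces the estimating functions. The theorems are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2 | CONCENTRATION REGRESSION FOR CIRCULAR RESPONSE

For $z>0$ and $p_L,p_R\in[-1,1]$, the generalized Batschelet density of Ameijeiras-Alonso et al. (2022), with mode $0$, is the $2\pi$-periodic function

$$
g_z(\phi)=\frac{e^{z\chi(\phi)}}{Z_z},\qquad
\chi(\phi)=\begin{cases}\cos(\phi+p_L\sin\phi),&-\pi\le\phi\le0,\\ \cos(\phi+p_R\sin\phi),&0\le\phi\le\pi,\end{cases}
$$

where $Z_z$ is the normalizing constant. It is symmetric when $p_L=p_R$, and it is the von Mises density when $p_L=p_R=0$. Given the predictor $\Delta=\delta$, the response $\Phi$ has density

$$
g_{c(\delta)}\big(\phi-m(\delta)\big).\tag{1}
$$

### 2.1 | Earlier work for circular responses

Fisher and Lee (1992) modeled the concentration parametrically. Ameijeiras-Alonso and Gijbels (2026) studied local likelihood in model (1) for fixed smooth $m$ and $c$. Nguyen et al. (2022) obtained minimax bounds for the conditional mean direction. We know of no earlier minimax analysis of the conditional concentration with a rough modal direction.

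### 2.2 | Earlier work for linear responses

The closest problem is estimation of a $\beta$-Hölder variance function under an $\alpha$-Hölder mean. Its minimax squared error is $n^{-4\alpha}\vee n^{-2\beta/(2\beta+1)}$ for an equispaced design (Wang et al., 2008). Over a class of random designs, it is $n^{-8\alpha\beta/(4\alpha\beta+2\alpha+\beta)}\vee n^{-2\beta/(2\beta+1)}$ (Shen et al., 2020). Aronow and Lopatto (2026) and Dobriban et al. (2026) treat a constant variance with several predictors.

These results assume a Hölder mean, and the two exponents above tend to zero with $\alpha$. They also allow an unknown error law, whereas ours exploit the known family (1).

Without regularity of the mean, the problem resembles deconvolution with an unknown noise level. Matias (2002) and Butucea and Matias (2005) found logarithmic rates in that setting. Schwarz and Van Bellegem (2010) showed that a Gaussian noise level is identified if the signal avoids a set of positive measure. Our arc restriction plays the same role.

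## 3 | ESTIMATING FUNCTIONS FOR THE CONCENTRATION

The estimators rely on functions of the response whose expectation reacts to the concentration but hardly, or not at all, to the modal direction. This principle underlies functional differencing (Bonhomme, 2012) and higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2024). The task is to find such functions in model (1) and to control their size.

Fix $I=[c_-,c_+]$ with $0<c_-<c_+<\infty$, and put $I'=[c_-/2,2c_+]$. For a function, measure or distribution $T$ on the circle, write

$$
\hat T(j)=\int e^{-\mathrm ij\phi}\,T(d\phi),\qquad \|T\|_k^2=\sum_{j\in\mathbb Z}(1+j^2)^k|\hat T(j)|^2,
$$

and let $H^k$ be the Sobolev space with this norm.

### 3.1 | The von Mises case

Here $\hat g_z(j)=A_j(z):=\mathcal I_{|j|}(z)/\mathcal I_0(z)$, where $\mathcal I_j$ is the modified Bessel function. For $0<a<\pi$, set

$$
\tau=\tan(a/4),\qquad e_k(\theta)=\mathsf T_{2k}\!\left(\frac{\sin(\theta/2)}{\sin(a/2)}\right),
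$$

where $\mathsf T_{2k}$ is the Chebyshev polynomial. Then $e_k$ is an even trigonometric polynomial of degree $k$, with $|e_k|\le1$ on $[-a,a]$. On the whole circle, $-1\le e_k\le e_k(\pi)=(\tau^{-2k}+\tau^{2k})/2$.

For $J\ge1$, let $u(\theta)=\sum_{|j|\le J}u_je^{\mathrm ij\theta}$ be the multiple of $1+e_J$ with $u_0=1$. Since $u\ge0$, we have $|u_j|\le1$ and $u(\pi)\le3J$. Hence

$$
0\le u(\theta)\le b:=12J\tau^{2J}\qquad\text{for }|\theta|\le a.\tag{2}
$$

Define

$$
\psi_z(\phi)=\sum_{|j|\le J}\frac{u_je^{\mathrm ij\phi}}{A_j(z)},\qquad
F(z,y,\theta)=\int\psi_z(\phi)g_y(\phi-\theta)\,d\phi=\sum_{|j|\le J}u_je^{\mathrm ij\theta}\frac{A_j(y)}{A_j(z)}.
$$

**Proposition 1.** *Let $p_L=p_R=0$. There are positive constants $\kappa,C,J_0$, depending only on $I$, with the following properties.*

*(i) $F(z,y,\theta)\ge\kappa(z-y)$ for all $\theta$ and all $y\le z$ in $I'$.*

*(ii) If $J\ge J_0$, $b\le J^{-5}$, $y\in I$, $|z-y|\le J^{-4}$ and $|\theta|\le a$, then $F(z,y,\theta)=u(\theta)+D\,(z-y)$ for some $D\in[\kappa/2,CJ^2]$.*

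### 3.2 | The asymmetric case

Under asymmetry, a bounded function removes the modal direction exactly.

**Proposition 2.** *Let $p_L\ne p_R$ and $0<a<\pi/2$. There is a constant $C$ with the following properties.*

*(i) For $y,z\in I$ and probability measures $\nu,\nu'$ on $[-a,a]$,*

$$|y-z|\le C\,\|g_y*\nu'-g_z*\nu\|_{-1}.$$

*(ii) For each $z\in I$ there is a real function $\Psi_z$, with $\sup|\Psi_z|\le C$, such that*

$$
\Big|z+\int\Psi_z(\phi)g_y(\phi-\theta)\,d\phi-y\Big|\le C(y-z)^2\qquad\text{for all }y\in I,\ |\theta|\le a.
$$

Between probability measures, the norm in (i) is equivalent to the distance behind the statistic of Watson (1961). Part (i) gives a minimum distance pilot estimator. Part (ii) then converts the responses into nearly unbiased observations of the concentration.

## 4 | THEORETICAL RESULTS

### 4.1 | Assumptions

- **C1.** The pairs $(\Delta_i,\Phi_i)$, $1\le i\le n$, are i.i.d. from model (1). The predictor has a fixed density on $[0,1]$, bounded away from zero and infinity.
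- **C2.** The constants $p_L,p_R\in[-1,1]$ are fixed and known.
- **C3.** For given $\beta,L>0$, the concentration belongs to the following class $\mathcal C$ of functions from $[0,1]$ to $I$. With $\ell=\lceil\beta\rceil-1$, the derivatives of orders $1,\dots,\ell$ are bounded by $L$, and $|c^{(\ell)}(\delta)-c^{(\ell)}(\delta')|\le L|\delta-\delta'|^{\beta-\ell}$.

Two kinds of classes are considered for the modal direction. The class $\mathcal M_a$ contains all measurable functions with values in $[-a,a]$. Under the link $m=2\arctan\eta_1$, it only requires $|\eta_1|\le\tan(a/2)$.

A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. The class $\mathcal M^\omega$ contains all circle-valued $m$ for which the geodesic distance between $m(\delta)$ and $m(\delta')$ is at most $\omega(|\delta-\delta'|)$. It imposes no arc restriction.

For either class, the minimax risk is

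$$
R_n(\mathcal M)=\inf_{\hat c}\ \sup_{c\in\mathcal C,\ m\in\mathcal M}\mathbb E\int_0^1\{\hat c(\delta)-c(\delta)\}^2\,d\delta.
$$

### 4.2 | Minimax rates

**Theorem 1.** *Assume (C1)–(C3), with $p_L=p_R=0$.*

*(i) Let $\omega$ be a modulus such that $\log\{1/\omega(t)\}/\log\log(1/t)\to\gamma\in[0,\infty]$ as $t\downarrow0$. Then*

$$
R_n(\mathcal M^\omega)=n^{-2\rho(\gamma)+o(1)},\qquad \rho(\gamma)=\Big(2+\frac1\beta+\frac1\gamma\Big)^{-1},
$$

*where $\rho(0)=0$ and $\rho(\infty)=\beta/(2\beta+1)$.*

*(ii) For every $0<a<\pi$,*

$$
R_n(\mathcal M_a)=\exp\Big\{-\big(2\log\cot(a/4)+o(1)\big)\frac{\log n}{\log\log n}\Big\}.
$$

In part (i), $\gamma$ enters the exponent as the smoothness index of a second predictor would. In part (ii), the leading term does not involve $\beta$. The loss of every polynomial rate extends to all symmetric members of the family.

**Theorem 2.** *Assume (C1)–(C3), with $p_L=p_R$. For every $0<a<\pi$ and every $\epsilon>0$, we have $n^{\epsilon}R_n(\mathcal M_a)\to\infty$.*

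Any fixed amount of asymmetry changes both conclusions.

**Theorem 3.** *Assume (C1)–(C3), with $p_L\ne p_R$.*

*(i) For every $0<a<\pi/2$ and every modulus $\omega$,*

$$R_n(\mathcal M_a)\asymp R_n(\mathcal M^\omega)\asymp n^{-2\beta/(2\beta+1)}.$$

*(ii) If $p_L+p_R\ge0$, there is $a<\pi$ such that $\liminf_nR_n(\mathcal M_a)>0$.*

*Remark 1.* Asymmetry helps on short arcs but can harm on long ones. On the arcs of Theorem 3(ii), the von Mises concentration can still be estimated uniformly consistently, by Theorem 1(ii). The pairs $(p_L,p_R)=(0.85,0.3)$ and $(1,0.38)$, fitted to the bird data by Ameijeiras-Alonso and Gijbels (2026), satisfy the hypotheses of both parts of Theorem 3.

*Remark 2.* All lower bounds use only infinitely differentiable modal directions. Those in Theorems 1(ii), 2 and 3(ii) use only constant concentrations. The bounds concern uniform performance, so they do not conflict with limit theorems for one fixed smooth $m$.

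*Remark 3.* The theorems also hold for a circular predictor, rescaled to $[0,1]$. Periodicity only makes the classes smaller, and every function used in the lower bounds is smooth and periodic.

## 5 | DISCUSSION

The results show how much regularity of the modal direction is needed to estimate the concentration. In the von Mises model, among the moduli of Theorem 1, the usual exponent survives exactly when the modulus decreases faster than every power of $1/\log(1/t)$. In an asymmetric model, any modulus suffices, and a given arc shorter than a semicircle can replace continuity altogether.

Several questions remain open. We have not located the half-length at which the conclusion of Theorem 3(i) stops holding. For $p_L=p_R\ne0$, Theorem 2 excludes polynomial rates without giving the exact rate. Theorem 1 does not determine the lower-order factors, and unknown peakedness parameters are not covered.

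The estimators are designed to prove attainability. They rely on the exact form of the density, and the constants in Theorem 3(i) are not uniform as $p_L-p_R\to0$. No claim is made about moderate samples or misspecified models.

## APPENDIX A. NOTATION AND AUXILIARY RESULTS

Throughout, $n$ is large, $\beta_0=\min(\beta,1)$ and $L_n=\log n/\log\log n$. Constants $C$ may change from line to line and never depend on $n$, $J$, $c$ or $m$. In the von Mises arguments they do not depend on $a$ either. If $J\sim tL_n$ with $t>0$ fixed, then $J!=n^{t+o(1)}$ and $C^J=n^{o(1)}$.

### A1 Cells

Divide $[0,1]$ into equal cells $Q$ of length $h\asymp n^{-\eta}$, where $0<\eta<1$. For a sample of size of order $n$, let $N_Q$ be the number of predictors in $Q$, and let $\mathbb P_Q$ denote the average over those observations. Write $\|\cdot\|_Q$ for the supremum norm on $Q$, and $\mathcal P$ for the polynomials of degree at most $\ell$.

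The oscillation of $c$ on $Q$ is at most $Ch^{\beta_0}$. Its Taylor polynomial $P_Q\in\mathcal P$ satisfies $\|c-P_Q\|_Q\le Ch^\beta$.

Outside an event of probability $O(n^{-2})$, uniformly in $(c,m)$, the following two statements hold in every cell. First,

$$
N_Q\ge nh/C,\qquad \mathbb P_QP^2\ge\|P\|_Q^2/C\quad\text{for all }P\in\mathcal P.\tag{A1}
$$

This follows from a binomial tail bound and Hoeffding's inequality for the entries of the Gram matrix. After $Q$ is rescaled to $[0,1]$, the expectation of that matrix is uniformly positive definite, by (C1).

Second, with the observations in $Q$ ordered by their predictors,

$$
\max_{|j|\le\log n}\ \max_{l\le N_Q}\Big|\frac1{N_Q}\sum_{i\le l}\big\{e^{\mathrm ij\Phi_i}-\mathbb E(e^{\mathrm ij\Phi_i}\mid\Delta_i)\big\}\Big|\le\frac{\log n}{\sqrt{nh}}.\tag{A2}
$$

This follows from Hoeffding's inequality, conditionally on the predictors, and a union bound.

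All estimators are truncated to $I$ and set to $c_-$ when undefined. The exceptional event therefore adds only $O(n^{-2})$ to the risk.

For $m\in\mathcal M^\omega$, (A2) gives, uniformly in $\delta\in Q$,

$$
\mathbb P_Qe^{\mathrm i\Phi}=e^{\mathrm im(\delta)}\hat g_{c(\delta)}(-1)+O\big(\omega(h)+h^{\beta_0}+\log n/\sqrt{nh}\big).\tag{A3}
$$

The real part of $\hat g_z(-1)$ is positive, because $g_z$ decreases strictly from the mode to the antimode along both half circles. By continuity, it is bounded away from zero on $I$.

### A2 Tools for the lower bounds

Location mixtures $q,q'$ of densities $g_z$ with $z\in I$ are uniformly bounded below. Bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$
\mathrm{KL}(q,q')\le C\sum_j|\hat q(j)-\hat q'(j)|^2.\tag{A4}
$$

We use two standard reductions (Tsybakov, 2009, Theorems 2.2 and 2.12). In each, every concentration function is paired with a prior on $m\in\mathcal M$, and "law" means the resulting marginal law of the sample.

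*Two points.* If the laws for two constant concentrations differing by $\varepsilon$ are within $1/2$ in total variation, then $R_n(\mathcal M)\ge\varepsilon^2/C$.

*Assouad's lemma.* Fix a nonzero smooth $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$. If $1/h$ is an integer and $\varepsilon\le h^\beta/C$, then the functions

$$
c_\sigma(\delta)=c_-+\varepsilon\sum_{k=0}^{1/h-1}\sigma_k\varphi(\delta/h-k),\qquad\sigma_k\in\{0,1\},
$$

belong to $\mathcal C$. Suppose that the laws for any two vectors $\sigma$ differing in one coordinate are within $1/2$ in total variation. Then $R_n(\mathcal M)\ge\varepsilon^2/C$.

With $m\equiv0$, neighboring laws have divergence at most $Cnh\varepsilon^2$. Hence, for every class considered,

$$
R_n(\mathcal M)\ge n^{-2\beta/(2\beta+1)}/C.\tag{A5}
$$

The next lemma adapts the random mean functions of Wang et al. (2008) and Shen et al. (2020). Let $N=n^{\lceil3/\beta_0\rceil}$ and $\bar\delta=\lfloor N\delta\rfloor/N$.

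**Lemma 1.** *Let $c\in\mathcal C$. For each $z$ in its range, let $\nu_z$ be a probability measure on $[-a,a]$, and put $q_z=g_z*\nu_z$. There is a prior on smooth functions in $\mathcal M_a$ under which the law of the sample is within $C/n$, in total variation, of that of an i.i.d. sample with conditional density $q_{c(\bar\delta)}$. If $2a\le\omega(N^{-2})$, these functions also belong to $\mathcal M^\omega$.*

*Proof.* Take a smooth $\zeta$ supported in $(0,1)$, with $0\le\zeta\le1$, $\zeta=1$ on $[1/N,1-1/N]$ and $|\zeta'|\le2N$. Set

$$m(\delta)=\sum_{l=0}^{N-1}\theta_l\,\zeta(N\delta-l),$$

with independent $\theta_l\sim\nu_{c(l/N)}$.

With probability at least $1-Cn^2/N$, the predictors lie on distinct plateaus. Given such predictors, the responses are independent with densities $g_{c(\Delta_i)}*\nu_{c(\bar\Delta_i)}$. Replacing $c(\Delta_i)$ by $c(\bar\Delta_i)$ costs at most $CnN^{-\beta_0}$ in total variation.

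Finally, an increment of $m$ over a distance $t$ is at most $2a\min(1,N^2t)$. When $2a\le\omega(N^{-2})$, this is at most $\omega(t)$, by concavity and monotonicity. ∎

The mixing measures come from moment matching. Pairing moment matching with a Chebyshev estimator is a known strategy; see, for example, Wu and Yang (2019). Let $\nu_*$ be the law of $2\arcsin\{\sin(a/2)\cos X\}$, with $X$ uniform on $[0,\pi]$.

**Lemma 2.** *Let $r_1,\dots,r_J$ be real numbers with $|r_j-1|\le\tau^{2J}/(4J^2)$. There is an even probability measure $\nu$ on $[-a,a]$ such that*

$$
\hat\nu(j)=r_j\hat\nu_*(j)\quad(1\le j\le J),\qquad|\hat\nu(j)-\hat\nu_*(j)|\le24^j\tau^{2J}\quad(j>J).
$$

*If every $r_j=1$, one can take $\nu=\nu_*$.*

*Proof.* On even trigonometric polynomials of degree at most $J$, define a linear functional by $\Lambda(1)=0$ and $\Lambda(\cos j\theta)=(r_j-1)\hat\nu_*(j)$. For $k\le J$, the cosine coefficients of $e_k$ are bounded by $2\tau^{-2J}$, so $|\Lambda(e_k)|\le1/(2J)$. Therefore

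$$
d\nu=\Big\{1+2\sum_{k=1}^J\Lambda(e_k)e_k\Big\}\,d\nu_*
$$

is nonnegative. Under $\nu_*$ we have $e_k=\cos(2kX)$. By orthogonality, $\int e_k\,d(\nu-\nu_*)=\Lambda(e_k)$ for $0\le k\le J$. Thus $\nu$ has mass one and the required first $J$ coefficients.

Put $\xi=\sin^2(\theta/2)$ and $M_k=\int\xi^k\,d(\nu-\nu_*)$. The absolute cosine coefficients of $\xi^k$ sum to at most one, so $|M_k|\le\tau^{2J}$ for $k\le J$. For $k>J$, we have $|M_k|\le\sin^{2J}(a/2)\le(2\tau)^{2J}$.

Now $\cos j\theta=\mathsf T_j(1-2\xi)$. The coefficients of this polynomial in $\xi$ alternate in sign, so their absolute values sum to $\mathsf T_j(3)\le6^j$. For $j>J$, the difference of Fourier coefficients is therefore at most $6^j4^J\tau^{2J}\le24^j\tau^{2J}$. ∎

## APPENDIX B. PROOFS OF THE THEORETICAL RESULTS

### B1 Proof of Proposition 1

Write $\mathcal I_j(z)=(z/2)^jB_j(z)/j!$. The power series $B_j$ has constant term one and nonnegative coefficients dominated by those of $\mathcal I_0$. Consequently, on $I'$ and for $j\ge1$,

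$$
\frac{C^{-j}}{j!}\le A_j\le\frac{C^j}{j!},\qquad|(\log A_j)'|+|(\log A_j)''|\le Cj.\tag{B1}
$$

*Part (i).* We use the classical connection between Bessel ratios and killed planar Brownian motion (see Pitman & Yor, 1981), in analytic form. In polar coordinates, the function

$$
U(\varrho,\theta)=\sum_{|j|\le J}u_je^{\mathrm ij\theta}\,\mathcal I_{|j|}(\varrho)/\mathcal I_{|j|}(z)
$$

solves $\nabla^2U=U$ in the disc of radius $z$, with boundary values $u\ge0$. The maximum principle gives $U\ge0$. At the center, $U=1/\mathcal I_0(z)\ge1/C$.

Harnack's inequality states that, for nonnegative solutions in a fixed disc, the supremum over a fixed smaller disc is at most a constant times the infimum (Gilbarg & Trudinger, 2001, Section 8.8). Applied with radii $c_-/2$ and $c_-/4$, it gives $U\ge\kappa_1$ on $\varrho=c_-/4$, where $\kappa_1>0$ depends only on $I$.

On the annulus $c_-/4\le\varrho\le z$, let $w=e^{-M\varrho^2}-e^{-Mz^2}$. For a large $M$ depending only on $I$,

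$$
\nabla^2w-w=(4M^2\varrho^2-4M-1)e^{-M\varrho^2}+e^{-Mz^2}\ge0.
$$

Since $U\ge\kappa_1w$ on both boundary circles, the maximum principle gives $U\ge\kappa_1w\ge\kappa(z-\varrho)$ on the annulus. Finally, $F(z,y,\theta)=U(y,\theta)\,\mathcal I_0(z)/\mathcal I_0(y)\ge U(y,\theta)$ for $y\le z$.

*Part (ii).* Put $d=J^{-4}$. For large $J$, the interval $[z-d,z+d]$ lies in $I'$. On it, (B1) gives $|\partial_yF|\le CJ^2$ and $|\partial_y^2F|\le CJ^3$.

We have $F(z,z,\theta)=u(\theta)\le J^{-5}$ by (2), and $F(z,z-d,\theta)\ge\kappa d$ by (i). Hence $-\partial_yF\ge\kappa-1/J$ at some point of the interval. It follows that $-\partial_yF\ge\kappa-C/J\ge\kappa/2$ on all of it. The mean value theorem completes the proof. ∎

### B2 Proof of Proposition 2

*Step 1: the two jumps.* Put $s=p_L+p_R$, so that $|s|<2$. The function $\exp\{z\cos(\phi+p\sin\phi)\}$ is even about both $0$ and $\pi$. Its values at these points are $e^{z}$ and $e^{-z}$, and its second derivatives are $-z(1+p)^2e^z$ and $z(1-p)^2e^{-z}$.

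Thus $g_z$, $g_z'$ and the piecewise third derivative are continuous, while $g_z''$ jumps at $0$ and $\pi$. Integration by parts gives

$$
(\mathrm ij)^3\hat g_z(j)=\lambda_\pm(z)+O\Big(\frac1{1+j^2}\Big),\qquad
\lambda_\pm(z)=\frac{z(p_L-p_R)}{Z_z}\big\{(2+s)e^z\mp(2-s)e^{-z}\big\}.\tag{B2}
$$

The upper sign applies to even $j$ and the lower sign to odd $j$. The same argument applies to $\partial_zg_z$, with $\lambda_\pm'$ in place of $\lambda_\pm$, and both remainders are uniform on $I$. Also, $\lambda_-$ never vanishes, and

$$
\lambda_+(z)/\lambda_-(z)=\tanh(z+z_*),\qquad z_*=\tfrac12\log\frac{2+s}{2-s}.\tag{B3}
$$

Let $\bar g=(g_y-g_z)/(y-z)$ and $\bar\lambda_\pm=\{\lambda_\pm(y)-\lambda_\pm(z)\}/(y-z)$, interpreted as derivatives when $y=z$. Then (B2) also holds for $\bar g$ and $\bar\lambda_\pm$. By (B3), the determinant

$$
\lambda_-(z)\bar\lambda_+-\lambda_+(z)\bar\lambda_-=\lambda_-(z)\lambda_-(y)\,\frac{\tanh(y+z_*)-\tanh(z+z_*)}{y-z}\tag{B4}
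$$

is bounded away from zero on $I^2$.

For complex distributions $S,T\in H^{-4}$ supported in $[-a,a]$, put $W=g_z*T+\bar g*S$. We claim that, uniformly in $y,z\in I$,

$$
\|S\|_{-4}+\|T\|_{-4}\le C\|W\|_{-1}.\tag{B5}
$$

Steps 2–4 prove this by a compactness–uniqueness argument of the kind used by Bardos et al. (1992).

*Step 2: a bound with a remainder.* Since $a<\pi/2$, there is a smooth $\zeta$ equal to one near $[-a,a]$ and to zero near the antipodal arc. Any distribution $V$ supported in $[-a,a]$ satisfies $V=\zeta\cdot\{V\pm V(\cdot-\pi)\}$ for either sign. Multiplication by $\zeta$ is bounded on each $H^k$. Hence $\|V\|_k$ is controlled by the even frequencies of $V$ alone, and also by its odd frequencies alone.

Apply this to $V^\pm=\lambda_\pm(z)T+\bar\lambda_\pm S$. At frequencies of the corresponding parity, (B2) gives

$$
\hat V^\pm(j)=(\mathrm ij)^3\hat W(j)+O\Big(\frac{|\hat S(j)|+|\hat T(j)|}{1+j^2}\Big).
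$$

By (B4), $S$ and $T$ are linear combinations of $V^+$ and $V^-$ with bounded coefficients. Thus, for every integer $k$,

$$
\|S\|_k+\|T\|_k\le C_k\big(\|W\|_{k+3}+\|S\|_{k-2}+\|T\|_{k-2}\big).\tag{B6}
$$

In particular, the left side is finite whenever the right side is.

*Step 3: uniqueness.* Fix $y$ and $z$, and let $\mathcal N$ be the closed space of pairs $(S,T)$ as above with $W=0$. Repeated use of (B6) shows that its elements are smooth. By (B6) and the compact embedding of $H^{-4}$ in $H^{-6}$, its unit ball is compact, so $\mathcal N$ is finite-dimensional.

Differentiation commutes with convolution and does not enlarge supports, so it maps $\mathcal N$ into itself. If $\mathcal N\ne\{0\}$, there is a nonzero pair with $S'=\mu S$ and $T'=\mu T$ for some $\mu\in\mathbb C$. Both functions vanish on an interval, hence everywhere. This contradiction shows that $\mathcal N=\{0\}$.

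*Step 4: removing the remainder.* If (B5) fails, there are $(y_l,z_l,S_l,T_l)$ with $\|S_l\|_{-4}+\|T_l\|_{-4}=1$ and $\|W_l\|_{-1}\to0$. Along a subsequence, $(y_l,z_l)$ converges, and $(S_l,T_l)$ converges weakly in $H^{-4}$ and strongly in $H^{-6}$.

The limit is supported in $[-a,a]$. Passing to the limit in each Fourier coefficient shows that it has $W=0$, so it is zero by Step 3. This contradicts (B6) with $k=-4$, and proves (B5).

*Step 5: conclusion.* For (i), take $T=\nu'-\nu$ and $S=(y-z)\nu'$. Then $W=g_y*\nu'-g_z*\nu$ and $\|S\|_{-4}\ge|\hat S(0)|=|y-z|$.

For (ii), use (B5) with $y=z$. The map $W\mapsto\hat S(0)$ is well defined, linear and bounded in the $H^{-1}$ norm, uniformly in $z$. By the Hahn–Banach theorem, it equals $W\mapsto\int\Psi_zW$ for some $\Psi_z\in H^1$ with $\|\Psi_z\|_1\le C$. In particular, $\sup|\Psi_z|\le C$.

Taking one of $S,T$ to be a point mass at $\theta\in[-a,a]$, and the other to be zero, gives

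$$
\int\Psi_z(\phi)g_z(\phi-\theta)\,d\phi=0,\qquad\int\Psi_z(\phi)\,\partial_zg_z(\phi-\theta)\,d\phi=1.
$$

These identities also hold for the real part of $\Psi_z$. A second-order Taylor expansion of $g_y$ about $z$ proves (ii). ∎

### B3 Proof of Theorem 1

**Lower bounds.** Let $J$ be large and $\varepsilon=\tau^{2J}/J^4$. For $z\in[c_-,c_-+\varepsilon]$ and $j\le J$, put $r_j=A_j(c_-)/A_j(z)$. By (B1), $|r_j-1|\le CJ\varepsilon\le\tau^{2J}/(4J^2)$. Lemma 2 supplies measures $\nu_z$, with $\nu_{c_-}=\nu_*$.

The densities $q_z=g_z*\nu_z$ have the same Fourier coefficients for $|j|\le J$. For $j>J$,

$$
|\hat q_z(j)-\hat q_{c_-}(j)|\le A_j(z)\,24^j\tau^{2J}+|A_j(z)-A_j(c_-)|\le C^j\tau^{2J}/j!.
$$

Thus (A4) gives

$$
\mathrm{KL}(q_z,q_{z'})\le C^J\tau^{4J}/(J!)^2\qquad\text{for }z,z'\in[c_-,c_-+\varepsilon].\tag{B7}
$$

For part (ii), fix $\eta>0$ and take $J=\lceil(1/2+\eta)L_n\rceil$. The bound (B7) is then $o(1/n)$. Lemma 1 and the two-point reduction yield

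$$
R_n(\mathcal M_a)\ge\varepsilon^2/C=\exp\{-(2+4\eta+o(1))L_n\log(1/\tau)\}.
$$

Let $\eta\downarrow0$.

For part (i), the case $\gamma=\infty$ is (A5). Otherwise, fix $\gamma'>\gamma$ and $\rho>\rho(\gamma')$, and take

$$
a=(\log n)^{-\gamma'},\qquad J=\lceil\rho L_n/(2\gamma')\rceil.\tag{B8}
$$

Then $2a\le\omega(N^{-2})$ for large $n$. Both $\tau^{2J}$ and $\varepsilon$ equal $n^{-\rho+o(1)}$, and $J!=n^{\rho/(2\gamma')+o(1)}$.

Use the functions $c_\sigma$ with $h\asymp\varepsilon^{1/\beta}$, and give each the prior of Lemma 1. For neighboring $\sigma$, the approximating conditional densities differ on a set of predictors of length at most $h+1/N\le2h$. Here we may take $\rho$ close enough to $\rho(\gamma')$ that $h\ge1/n$. By (B7), the divergence between the approximating samples is at most

$$
Cnh\,C^J\tau^{4J}/(J!)^2=n^{1-\rho(2+1/\beta+1/\gamma')+o(1)}\to0.
$$

Assouad's lemma gives $R_n(\mathcal M^\omega)\ge n^{-2\rho+o(1)}$. Let $\rho\downarrow\rho(\gamma')$, and then $\gamma'\downarrow\gamma$.

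**Upper bounds.** We first choose the tuning parameters and a center $\mu_Q$ for each cell.

For part (ii), fix $0<\eta<1/2$. Take $J=\lfloor(1/2-\eta)L_n\rfloor$, $h\asymp n^{-\eta}$ and $\mu_Q=0$.

For part (i), the case $\gamma=0$ is trivial. Otherwise, fix $0<\gamma'<\gamma$ and put $\rho=\rho(\gamma')$. Take $a$ and $J$ as in (B8), $h\asymp n^{-\rho/\beta}$, and $\mu_Q=\arg\mathbb P_Qe^{\mathrm i\Phi}$.

Work on the event where (A1) and (A2) hold. In both cases, $m-\mu_Q\in[-a,a]$ modulo $2\pi$ on $Q$. For part (i), this follows from (A3), since $\hat g_z(-1)>0$ and $\omega(h)=o(a)$.

Let $P,R\in\mathcal P$, with $P(Q)\subset I'$ and $\|R\|_Q\le1$. Each has a bounded number of monotone pieces. By (B1), the weights $R/A_j(P)$, for $|j|\le J$, have supremum and total variation at most $C^JJ!$ on $Q$. Summation by parts and (A2) give, simultaneously for all such $P,R$ and all $\mu$,

$$
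\big|\mathbb P_Q\,R\,\{\psi_P(\Phi-\mu)-F(P,c,m-\mu)\}\big|\le v:=C_1^JJ!\,\frac{\log n}{\sqrt{nh}}.\tag{B9}
$$

Here $P,R,c,m$ are evaluated at the predictors, and $C_1$ depends only on $I$ and $\ell$. Put $t=v+b+J^3h^{\beta_0}$. For both sets of tuning parameters, $t=o(J^{-5})$, so Proposition 1(ii) applies.

*Pilot.* Let $\tilde c_Q$ be the largest $z\in I$ with $\mathbb P_Q\psi_z(\Phi-\mu_Q)\le t$. By (2), (B9) and Proposition 1(ii), the value $z=\sup_Qc$ satisfies this inequality. Hence $\tilde c_Q\ge\sup_Qc$. Proposition 1(i) now gives $\kappa(\tilde c_Q-\sup_Qc)\le t+v$. Therefore $\|\tilde c_Q-c\|_Q\le Ct$.

*Polynomial fit.* Among the $P\in\mathcal P$ with $\|P-\tilde c_Q\|_Q\le J^{-4}/2$, let $\hat P$ minimize

$$
\Gamma(P)=\sup_{R\in\mathcal P,\ \|R\|_Q\le1}\big|\mathbb P_Q\,R\,\psi_P(\Phi-\mu_Q)\big|.
$$

The estimator equals $\hat P$ on $Q$. Every candidate satisfies $\|P-c\|_Q\le J^{-4}$, and $P_Q$ is a candidate. By (B9) and Proposition 1(ii),

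$$\Gamma(P_Q)\le t':=v+b+CJ^2h^\beta.$$

For any other candidate, choose $R=(P-P_Q)/\|P-P_Q\|_Q$. The same two results and (A1) give

$$
\Gamma(P)\ge\frac\kappa2\,\|P-P_Q\|_Q\ \mathbb P_QR^2-t'\ge\frac{\|P-P_Q\|_Q}{C}-t'.
$$

Thus $\|\hat P-c\|_Q\le Ct'$, and the risk is at most $Ct'^2+O(n^{-2})$.

In part (ii), $v=n^{-\eta/2+o(1)}$, so $b$ dominates $t'$. The risk is at most $\exp\{-(2-4\eta+o(1))L_n\log(1/\tau)\}$. Let $\eta\downarrow0$.

In part (i), both $b$ and $J^2h^\beta$ equal $n^{-\rho+o(1)}$. By the definition of $\rho(\gamma')$,

$$
v=n^{\rho/(2\gamma')-1/2+\rho/(2\beta)+o(1)}=n^{-\rho+o(1)}.
$$

Letting $\gamma'\uparrow\gamma$ completes the proof. ∎

### B4 Proof of Theorem 2

The Fourier coefficients of $g_z$ are real, but they may now vanish. We therefore choose a concentration away from their zeros.

Fix $\eta>0$, on which the constants in this proof may depend. Put $J=\lceil\eta\log n\rceil$ and $d=\lceil\log n\rceil$. Let $\Pi_j$ be the Taylor polynomial of degree $d$, about $z=0$, of

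$$Z_z\hat g_z(j)=\int e^{z\chi(\phi)}\cos(j\phi)\,d\phi.$$

Since $|\chi|\le1$, its error on $I$ is at most $n^{-2}$, uniformly in $j$.

The nonzero polynomials among $\Pi_1,\dots,\Pi_J$ have at most $Jd$ complex roots in total. Some $c_0$ in the left half of $I$ is therefore at distance at least $(c_+-c_-)/(8Jd)$ from all of them. Put $\varepsilon=\tau^{2J}/(\log n)^6$ and $c_1=c_0+\varepsilon$. Define

$$
r_j=\frac{\Pi_j(c_0)\,Z_{c_1}}{\Pi_j(c_1)\,Z_{c_0}},
$$

with $r_j=1$ if $\Pi_j\equiv0$. Factoring $\Pi_j$ gives $|r_j-1|\le CJd^2\varepsilon\le\tau^{2J}/(4J^2)$. Let $\nu$ be the measure of Lemma 2.

For $|j|\le J$, the Fourier coefficients of $g_{c_1}*\nu$ and $g_{c_0}*\nu_*$ differ by at most $Cn^{-2}$. Because $p_L=p_R$, the density $g_z$ is an entire periodic function of $\phi$. Shifting the contour of integration gives $|\hat g_z(j)|\le Ce^{-|j|/\eta}$, uniformly on $I$. Thus the frequencies $|j|>J$ contribute $O(n^{-2})$ to (A4).

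The divergence between the two mixtures is therefore $o(1/n)$. Lemma 1 and the two-point reduction give

$$
R_n(\mathcal M_a)\ge\varepsilon^2/C=n^{-4\eta\log(1/\tau)+o(1)}.
$$

Since $\eta>0$ is arbitrary, the theorem follows. ∎

### B5 Proof of Theorem 3

**Part (i).** The lower bound is (A5). For the upper bound, consider first $\mathcal M_a$, and split the sample into two halves.

On the first half, use cells of length $h_0\asymp n^{-1/(2\beta_0+1)}$. Let $E_Q$ be the empirical measure of the responses in $Q$. On $Q$, let $\tilde c$ minimize

$$z\mapsto\inf_\nu\|E_Q-g_z*\nu\|_{-1}$$

over a finite grid in $I$ of mesh at most $1/n$. The infimum runs over probability measures on $[-a,a]$.

Let $\nu_Q$ be the empirical measure of the values $m(\Delta_i)$ in the cell. Given the predictors, the mean $\bar E_Q$ of $E_Q$ is within $Ch_0^{\beta_0}$ of $g_{c(\delta)}*\nu_Q$ in $H^{-1}$, for every $\delta\in Q$. Proposition 2(i) and the triangle inequality give

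$$
|\tilde c(\delta)-c(\delta)|\le C\big(\|E_Q-\bar E_Q\|_{-1}+h_0^{\beta_0}+n^{-1}\big).
$$

Conditionally, $E_Q-\bar E_Q$ is an average of $N_Q$ independent, centered, bounded elements of a Hilbert space. The fourth moment of its norm is at most $C/N_Q^2$. Hence, by (A1),

$$
\sup_\delta\mathbb E\{\tilde c(\delta)-c(\delta)\}^4\le Cn^{-4\beta_0/(2\beta_0+1)}\le Cn^{-2\beta/(2\beta+1)}.\tag{B10}
$$

On the second half, form the bounded variables

$$Y_i=\tilde c(\Delta_i)+\Psi_{\tilde c(\Delta_i)}(\Phi_i).$$

Given the first half and the predictors, they are independent. By Proposition 2(ii), their means differ from $c(\Delta_i)$ by at most $C(\tilde c-c)^2(\Delta_i)$.

On cells of length $h\asymp n^{-1/(2\beta+1)}$, let $\hat c=\hat P$ be the least squares fit to the $Y_i$ in $\mathcal P$. This fit is an orthogonal projection of rank at most $\ell+1$. Therefore the conditional expectation of $\sum_{\Delta_i\in Q}(\hat P-P_Q)^2(\Delta_i)$ is at most

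$$
C+C\sum_{\Delta_i\in Q}\big\{h^{2\beta}+(\tilde c-c)^4(\Delta_i)\big\}.
$$

Under (A1), $\int_Q(\hat P-P_Q)^2\le(C/n)\sum_{\Delta_i\in Q}(\hat P-P_Q)^2(\Delta_i)$. Summing over the cells and using (B10) bounds the risk by

$$C\big\{(nh)^{-1}+h^{2\beta}+n^{-2\beta/(2\beta+1)}\big\}\le Cn^{-2\beta/(2\beta+1)}.$$

Now consider $\mathcal M^\omega$. By the remark after (A3), we can fix $a$ with $\max_{z\in I}|\arg\hat g_z(-1)|<a<\pi/2$. Reserve a third of the sample. On cells of length of order $n^{-1/2}$, use it to define the step function $\mu(\delta)=\arg\mathbb P_Qe^{\mathrm i\Phi}$, for $\delta\in Q$.

By (A3), $m-\mu\in\mathcal M_a$ modulo $2\pi$, with probability $1-O(n^{-2})$. Conditionally on the reserved observations, apply the preceding estimator to the remaining pairs $(\Delta_i,\Phi_i-\mu(\Delta_i))$. This gives the same bound.

**Part (ii).** We construct two different concentrations that give the same mixture density.

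Each function $z\mapsto\hat g_z(j)$ is analytic. Hence there is $c_0\in[c_-,c_+)$ such that $\hat g_{c_0}(j)=0$ only for those $j$ at which this function vanishes identically. Fix any $c_1\in(c_0,c_+]$ and put $r_\pm=\lambda_\pm(c_1)/\lambda_\pm(c_0)$.

Since $s\ge0$, we have $z_*\ge0$, and (B3) gives $r_+>r_->0$. Moreover, $\lambda_+(z)$ is proportional to $z\sinh(z+z_*)/Z_z$, whose logarithmic derivative is

$$
\frac1z+\coth(z+z_*)-\int\chi\,g_z>0.
$$

Thus $r_+>1$.

Define a real distribution $k$ by $\hat k(j)=\hat g_{c_1}(j)/\hat g_{c_0}(j)$, with $0/0=0$. Then $g_{c_1}=g_{c_0}*k$ and $\hat k(0)=1$. By (B2), $\hat k(j)=r_\pm+O(j^{-2})$. So, for every bounded $x$,

$$
k*x=Ax+Bx(\cdot-\pi)+k_0*x,\qquad A=\frac{r_++r_-}2,\quad B=\frac{r_+-r_-}2>0,
$$

where $k_0$ is a real continuous function.

Let $G=(-\epsilon,\epsilon)$. We seek a bounded $x$ that vanishes outside $G\cup(G+\pi)$, equals $-1$ on $G+\pi$, and satisfies

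$$
x(\theta)=B^{-1}\{A-1-(k_0*x)(\theta+\pi)\},\qquad\theta\in G.
$$

For small $\epsilon$, the right side defines a contraction on $L^\infty(G)$. Its fixed point is $(A-1)/B+O(\epsilon)$ on $G$, and $k_0*x=O(\epsilon)$ uniformly.

Put $f_1=1+x$ and $f_0=k*f_1=1+k*x$. Both vanish on $G+\pi$, and both equal $1+O(\epsilon)$ outside $G\cup(G+\pi)$. On $G$,

$$
f_1=\frac{r_+-1}{B}+O(\epsilon),\qquad f_0=\frac{r_-(r_+-1)}{B}+O(\epsilon).
$$

For small $\epsilon$, both functions are therefore nonnegative. They have the same positive integral, because $\hat k(0)=1$.

After normalization, they are probability densities on $[-a,a]$, where $a=\pi-\epsilon$, and $g_{c_1}*f_1=g_{c_0}*f_0$. Lemma 1 and the two-point reduction give $R_n(\mathcal M_a)\ge(c_1-c_0)^2/C$ for all large $n$. ∎
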